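\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\begin{document}
\title{Faster Computation of Nash Equilibria of Attack and Defense Games on Networks, with One or Many Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack and Defense Games with One or Many Attackers}
\institute{}
\maketitle

\begin{abstract}
Ka\'zmierowski and Dziubi\'nski compute a Nash equilibrium of the attack and defense game of Bloch, Chatterjee, and Dutta in $O(n^4)$ operations, for $n$ defenders who have quadratic costs and are listed in order of value. In the same setting we reduce this to the optimal $O(n+m)$, where $m$ is the number of links and the attack paths are returned as a tree. We also allow directed links and equal values. The linear bound extends to any fixed number of attackers who start from different nodes and agree on the values of the targets. For an arbitrary number of such attackers we compute an exact equilibrium in polynomial time. If the attackers may disagree on the values, the problem is PPAD-hard for three attackers on directed networks.
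\end{abstract}

\section{Introduction}

A country that inspects cargo at its border protects itself, and it also protects every country further along the smuggling route. When each country pays for its own inspections and counts only its own losses, the resulting protection depends on the whole network of routes and on where the smugglers enter it.

Bloch, Chatterjee, and Dutta~\cite{bcd} model this situation as a game between one attacker, who picks a target and a path to it, and $n$ defenders, each of whom picks a costly probability of interception. They study the existence and uniqueness of a Nash equilibrium (NE) and derive the equations it satisfies once the attacked nodes are known. Ka\'zmierowski and Dziubi\'nski~\cite{kd} show how to find these nodes and obtain an $O(n^4)$ algorithm for quadratic costs. To our knowledge, this is the best previous bound.

\paragraph{Our Contribution}
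Let $m$ be the number of links. As in~\cite{kd}, the running times below count arithmetic operations (including square roots), assume quadratic costs, and assume that the defenders are numbered in order of value. Without this numbering, sorting adds $O(n\log n)$.
\begin{enumerate}
\item A NE of the game of~\cite{bcd} can be computed in $O(n+m)$ time, with the attack paths given as a tree (Theorem~\ref{th:single}). This is optimal for deterministic algorithms that read a list of edges. Unlike~\cite{kd}, we allow directed networks, equal values, and arbitrarily large losses of the defenders.
\item We solve the more general game with $K$ attackers who enter at different nodes and share the same values of the targets. It includes the case of one attacker whose location is unknown to the defenders. An exact NE can be computed with $O(n+K)$ maximum flow computations (Theorem~\ref{th:many}). In particular, up to $n$ attackers can be handled within the $O(n^4)$ bound previously known for one. For every fixed $K$ the time is again $O(n+m)$ (Theorem~\ref{th:fixed}).
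\item If each attacker has her own values, computing a NE is PPAD-hard for three attackers on directed networks (Theorem~\ref{th:hard}).
\end{enumerate}
We describe an equilibrium by one number per node, its \emph{level}. With one attacker, the level of a node is the larger of her payoff and a bottleneck distance, so one graph search and one scalar equation suffice. With several attackers, their payoffs are coupled, because the protection provoked by one of them hinders the others. We show that the levels can still be fixed from the highest to the lowest, without ever revising one.

\paragraph{Related Work}
The closest works are~\cite{bcd} and~\cite{kd}. The first-order conditions, the tree structure of the attack, and uniqueness for distinct values come from~\cite{bcd}. The algorithm of~\cite{kd} eliminates nodes that are less valuable than all their neighbours, called linkers, and then tests candidate sets of attacked nodes. Our bottleneck distances extend the idea behind linkers and avoid rebuilding the network. Our proofs do not use the results of either paper.

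Among other interdiction models, Washburn and Wood~\cite{ww} solve a zero-sum game with a single inspector. Chan, Ceyko, and Ortiz~\cite{cco} compute equilibria for independent defenders who transfer risk to their neighbours. Sreekumaran et al.~\cite{shlus} study several interdictors, each facing a separate adversary.

We use several standard tools. Bottleneck paths are easy to find when the weights are sorted; see~\cite{gt,dlwx} for this problem. Our root search is the median technique used for quadratic knapsack problems~\cite{brucker}. The procedure \textsc{Split} is the decomposition method of Fujishige~\cite{fujishige} and Groenevelt~\cite{groenevelt}. Moving a common parameter until a set becomes tight is familiar from the computation of market equilibria~\cite{dpsv}. What the game requires in addition is a way to pass demand from higher to lower levels as arcs cease to be usable.

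\section{The Model}\label{sec:model}

The players are a set $A$ of $K$ \emph{attackers} and a disjoint set $[n]=\{1,\ldots,n\}$ of \emph{defenders}. They form the node set $V$ of a directed graph $G$ with $N=n+K$ nodes and $m$ arcs. No arc enters an attacker, some arc leaves each attacker, and each defender is reachable from some attacker. All paths are simple.

Defender $j$ has a \emph{value} $b_j>0$ to the attackers and suffers a \emph{loss} $d_j>0$ from a successful attack. We number the defenders so that $b_1\le\dots\le b_n$, and we put $b_0=0$, $b_{n+1}=b_n$, and $b_a=0$ for $a\in A$. Defender $j$ chooses an interception probability $x_j\in[0,1]$ at cost $c_j(x_j)$.

\begin{assumption}\label{ass:cost}
Every $c_j$ is differentiable and strictly convex on $[0,1]$, with $c_j(0)=c_j'(0)=0$.
\end{assumption}
The further conditions of~\cite{kd}, that the values are distinct and that $c_j'(1)\ge d_j$, are not needed. Costs are \emph{quadratic} if $c_j(x)=x^2/2$ for all $j$. Other positive multiples of $x^2$ reduce to this case by rescaling $d_j$.

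Let $P_{aj}$ be the set of paths from attacker $a$ to defender $j$. An attack along $p\in P_{aj}$ reaches $j$ with probability $\alpha(p,x)=\prod_i(1-x_i)$, where $i$ ranges over the interior nodes of $p$. It gives the attacker the payoff $\alpha(p,x)(1-x_j)b_j$. Attacker $a$ chooses a distribution $\pi_a$ on $\bigcup_jP_{aj}$ and maximizes her expected payoff. We write $q_{aj}=\pi_a(P_{aj})$.

Each attacker has an \emph{intensity} $w_a>0$. The \emph{threat} to defender $j$ is
\begin{equation*}
T_j=\sum_{a\in A}w_a\sum_{p\in P_{aj}}\pi_a(p)\,\alpha(p,x),
\end{equation*}
and his payoff is $-d_j(1-x_j)T_j-c_j(x_j)$. A profile $(\pi,x)$ is a NE if no player gains by a unilateral deviation.

When all $w_a=1$, the losses caused by different attackers add up. When $\sum_aw_a=1$, the game describes one attacker whose private location is $a$ with probability $w_a$. The \emph{single attacker game} has $A=\{0\}$ and $w_0=1$. It contains the game of~\cite{bcd,kd}: replace each edge by two opposite arcs and drop the arcs entering $0$.

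Unless bit complexity is mentioned, each arithmetic operation, comparison, and square root takes unit time.

\section{Properties of the Nash Equilibria}

The threat $T_j$ does not depend on $x_j$, so the payoff of defender $j$ is concave in $x_j$, with derivative $d_jT_j-c_j'(x_j)$. This gives the following observation.

\begin{observation}\label{obs:br}
The choice $x_j$ is a best response if and only if $c_j'(x_j)=d_jT_j$, or $x_j=1$ and $c_j'(1)\le d_jT_j$. In particular, in a NE every defender with $x_j>0$ is attacked with positive probability.
\end{observation}

Write $s^+=\max(s,0)$ and, for $t\ge0$, let
\begin{equation*}
h_j(t)=\frac{c_j'\big((1-t/b_j)^+\big)}{d_j}.
\end{equation*}
This function is continuous, strictly decreasing on $[0,b_j]$, and zero from $b_j$ on.

\subsection{Levels}

Consider a vector $y\in\mathbb{R}_{\ge0}^V$ of \emph{levels} and put $z_v=\max(y_v,b_v)$. We call $y$ \emph{admissible} if $y_v\le z_u$ for every arc $(u,v)$. An arc is \emph{tight} if $y_v=z_u$, and a path is tight if all its arcs are. The next lemma certifies all the equilibria that we construct.

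\begin{lemma}\label{lem:levels}
Let $y$ be admissible and let $x_j=(1-y_j/b_j)^+$. Suppose that $\pi$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] Attackers of positive level use only tight paths, and $\sum_{a}w_ay_aq_{aj}=y_jh_j(y_j)$ for every defender $j$.
\item[(ii)] Attackers of level zero use only paths with one arc, and $\sum_{a:\,y_a=0}w_aq_{aj}\ge h_j(0)$ for every defender $j$ of level zero.
\end{enumerate}
Then $(\pi,x)$ is a NE, in which each attacker $a$ has payoff $y_a$.
\end{lemma}

\begin{proof}
We have $1-x_j=y_j/z_j$. For a path $p=(v_0,\ldots,v_r)$ from $a$ to $j$, admissibility gives
\begin{equation}\label{eq:telescope}
\alpha(p,x)\,y_j=\frac{y_{v_1}\cdots y_{v_r}}{z_{v_1}\cdots z_{v_{r-1}}}\le z_a=y_a,
\end{equation}
with equality if $p$ is tight. The payoff from $p$ is $\alpha(p,x)y_jb_j/z_j\le y_a$. Thus an attacker of level zero is indifferent between all paths. If $y_a>0$ and $a$ uses $p$, then (i) gives $h_j(y_j)>0$. Hence $z_j=b_j$ and the payoff is exactly $y_a$. So all attackers play best responses.

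Levels do not decrease along tight paths, so attackers of positive level attack only defenders of positive level. By admissibility and (ii), attackers of level zero attack only defenders of level zero. If $y_j>0$, then~\eqref{eq:telescope} and (i) give $T_j=\sum_aw_aq_{aj}y_a/y_j=h_j(y_j)=c_j'(x_j)/d_j$. If $y_j=0$, then $x_j=1$ and $T_j\ge c_j'(1)/d_j$ by (ii). Observation~\ref{obs:br} applies in both cases. \qed
\end{proof}

\subsection{NE of the Single Attacker Game}

For $0\le i\le n$, let $G_i$ be the graph $G$ without the arcs that leave the defenders $i+1,\ldots,n$. In the single attacker game, let $r_v$ be the least $i$ such that $v$ is reachable from $0$ in $G_i$. We call $\ell_v=b_{r_v}$ the \emph{bottleneck distance} of $v$. It is the minimum, over paths from $0$ to $v$, of the largest value of an interior node, taken to be $0$ if there is no such node. For $U>0$ define
\begin{equation*}
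y_j(U)=\max(U,\ell_j),\qquad q_j(U)=\frac{y_j(U)\,h_j(y_j(U))}{U},\qquad F(U)=\sum_{j\in[n]}q_j(U).
\end{equation*}
The function $q_j$ equals $\ell_jh_j(\ell_j)/U$ for $U\le\ell_j$ and $h_j(U)$ for $U\ge\ell_j$. Therefore $F$ is continuous, nonincreasing, and strictly decreasing where it is positive, with $F(b_n)=0$. The equation $F(U)=1$ has exactly one positive solution $U^*$ if $F(0^+)>1$, and none otherwise.

\begin{theorem}\label{th:formula}
Consider the single attacker game under Assumption~\ref{ass:cost}. In every NE in which the attacker has a positive payoff, this payoff is $U^*$, and
\begin{equation*}
x_j=\left(1-\frac{\max(U^*,\ell_j)}{b_j}\right)^+,\qquad q_{0j}=q_j(U^*)\qquad\text{for all }j\in[n].
\end{equation*}
In particular, $j$ is attacked if and only if $b_j>\max(U^*,\ell_j)$.
\end{theorem}

\begin{proof}
Let $U>0$ be the payoff, let $y_j=y_j(U)$, and let $\bar\alpha_j=\max_{p\in P_{0j}}\alpha(p,x)$. Then
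\begin{equation}\label{eq:min}
\bar\alpha_j(1-x_j)=\min(\bar\alpha_j,\,U/b_j).
\end{equation}
Indeed, the left side is at most each of the two terms. It equals the first if $x_j=0$. It equals the second if $x_j>0$, because then $j$ is attacked.

We claim that $\bar\alpha_j=U/y_j$. For an arc $(u,v)$ between defenders we have $\bar\alpha_v\ge\bar\alpha_u(1-x_u)$: extend a best path to $u$ by this arc, or cut it at $v$ if it visits $v$. Take a path to $j$ whose interior values are at most $\ell_j$. Its first defender has $\bar\alpha=1$, so induction along the path and~\eqref{eq:min} give $\bar\alpha_j\ge U/y_j$. The reverse inequality is trivial if $\ell_j\le U$. Otherwise every path $p$ to $j$ has an interior node $i$ with $b_i\ge\ell_j$, and $\alpha(p,x)\le\bar\alpha_i(1-x_i)\le U/\ell_j$. This proves the claim.

Now~\eqref{eq:min} gives $x_j=(1-y_j/b_j)^+<1$, so $T_j=h_j(y_j)$ by Observation~\ref{obs:br}. Every path to $j$ that the attacker uses attains $\bar\alpha_j$, so $T_j=q_{0j}U/y_j$. Hence $q_{0j}=q_j(U)$, and summing over $j$ gives $F(U)=1$. \qed
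\end{proof}

\begin{remark}
The attacked set depends on the losses through $U^*$, so the invariance stated in Lemma~3 of~\cite{kd} does not hold in general. Take a star centred at $0$ with $b=(3,4,6)$ and quadratic costs. If all $d_j=1$, then $F(3)=3/4$ and three nodes are attacked. If all $d_j=1/2$, then $F(3)=3/2$ and $F(4)=2/3$, and two nodes are attacked.
\end{remark}

\section{Computation of NE for a Single Attacker}

We first compute the bottleneck distances, which do not depend on $U^*$, and then solve $F(U)=1$.

\subsection{Computation of the Attack Tree}

\begin{algorithm}[H]
\hspace*{\algorithmicindent}\textbf{Input:} graph $G$ with the attacker at node $0$\\
\hspace*{\algorithmicindent}\textbf{Output:} the numbers $r_v$ and a tree rooted at $0$
\begin{algorithmic}[1]
\STATE mark $0$ and set $r_0=0$
\FOR{$i=0,1,\ldots,n$}
\STATE if $i$ is marked, push it on the stack
\WHILE{the stack is not empty}
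\STATE pop a node $u$
\FOR{every arc $(u,v)$ with $v$ unmarked}
\STATE mark $v$, set $r_v=i$, and make $u$ the parent of $v$
\STATE if $v<i$, push $v$ on the stack
\ENDFOR
\ENDWHILE
\ENDFOR
\end{algorithmic}
\caption{Finding the bottleneck distances}\label{alg:tree}
\end{algorithm}

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg:tree} computes all $r_v$ in $O(n+m)$ time. Every arc $(u,v)$ satisfies $\ell_v\le\max(\ell_u,b_u)$, with equality on the arcs of the tree.
\end{lemma}

\begin{proof}
A node $u$ marked in round $i$ is popped exactly once, in round $\max(i,u)$. This gives the running time. It also shows that the nodes popped by the end of round $i$ are exactly the marked nodes $u\le i$. So the nodes marked by then are exactly those reachable in $G_i$, and the numbers $r_v$ are correct. For an arc $(u,v)$, the node $v$ is marked at the latest when $u$ is popped. Thus $r_v\le\max(r_u,u)$, with equality if $u$ is the parent of $v$. The statement follows because $b_i$ is nondecreasing in $i$. \qed
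\end{proof}

\subsection{Finding the Payoff of the Attacker}

\begin{lemma}\label{lem:root}
Let $\varphi$ be a sum of $r$ continuous nonincreasing functions on an interval $[s,s']$ or $(0,s']$, each given by $O(1)$ pieces of the form $\beta_0+\beta_1t+\beta_2/t$. If $\varphi$ has a root, its largest root can be found in $O(r)$ time.
\end{lemma}

\begin{proof}
Keep an interval containing the largest root. Merge all summands that have no breakpoint in its interior into one triple of coefficients. If $r'$ breakpoints remain in the interior, counted with multiplicity, find their median~\cite{bfprt} and evaluate $\varphi$ there, in $O(r')$ time. Keep the right part if the result is nonnegative, and the left part otherwise. This at least halves $r'$, so the total time is $O(r)$. When no breakpoint is left, multiplying by $t$ gives an equation of degree at most two. \qed
\end{proof}

\begin{theorem}\label{th:single}
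A NE of the single attacker game with quadratic costs and defenders numbered in order of value can be computed in $O(n+m)$ time. The strategy of the attacker is returned as a tree of attack paths and a probability for each target.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:tree}. The limit $F(0^+)$ is infinite if some $\ell_jh_j(\ell_j)$ is positive, and equals $\sum_{j:\,\ell_j=0}h_j(0)$ otherwise.

If $F(0^+)>1$, find $U^*$ by applying Lemma~\ref{lem:root} to $F-1$. Put $y_0=U^*$ and $y_j=\max(U^*,\ell_j)$. By Lemma~\ref{lem:tree}, $y$ is admissible and the tree is tight. Attack each $j$ along the tree with probability $q_j(U^*)$. Condition (i) of Lemma~\ref{lem:levels} holds by the definition of $q_j$, and (ii) is vacuous.

If $F(0^+)\le1$, put $y_v=\ell_v$ for all $v$. This vector is admissible, and (i) holds because all $\ell_jh_j(\ell_j)$ vanish. The defenders of level zero are the out-neighbours of $0$. Attack each of them directly with probability $h_j(0)$, and assign the remaining probability to any one of them. Then (ii) holds. \qed
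\end{proof}

Writing out every attack path separately takes $O(n^2)$ further time. For general costs satisfying Assumption~\ref{ass:cost}, the same construction needs $O(n+m)$ operations, $O(n)$ evaluations of the $c_j'$, and the solution of the one monotone equation $F(U)=1$.

\section{Calculating the NE for any Number of Attackers}\label{sec:many}

We lower a common level $t$ from $b_n$ to $0$ and keep the set $X$ of nodes whose level is not yet fixed. To \emph{settle} a set at $t$ means to give level $t$ to its nodes and to remove them from $X$. A set settled in one step is a \emph{block}.

Condition (i) of Lemma~\ref{lem:levels} is a flow condition. At level $t$, attacker $a$ supplies $tw_a$ and defender $j$ demands $th_j(t)$. An arc leaving defender $i$ cannot be tight if its head has level below $b_i$. So, when $t$ reaches $b_i$, we settle a set of nodes whose demand cannot be met without these arcs. The flow that they need from $i$ is recorded as a \emph{load} $e_i$, which is added to the demand of $i$.

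\subsection{Closed Sets}

We use the following classical facts.

\begin{lemma}[Picard~\cite{picard}, Gale~\cite{gale}]\label{lem:flow}
Let $H$ be a directed graph with real node weights $\sigma_v$, and call a set closed if no arc enters it. One maximum flow computation finds a closed set of maximum weight. If no closed set has positive weight, it also finds a nonnegative flow on the arcs of $H$ with net inflow at least $\sigma_v$ at every node $v$. If moreover $\sum_v\sigma_v=0$, the net inflows equal $\sigma_v$.
\end{lemma}
The flow network joins a source to the nodes of negative weight and the nodes of positive weight to a sink, with capacities $|\sigma_v|$. The arcs of $H$ have unbounded capacity.

The algorithm has stages $i=n,n-1,\ldots,0$, and stage $i$ covers the levels $t\in[b_i,b_{i+1}]$. The \emph{weights} at level $t$ are
\begin{equation}\label{eq:weights}
\rho_a(t)=-w_a\quad(a\in A),\qquad\rho_j(t)=h_j(t)+\frac{e_j}{t}\quad(j\in[n]),
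\end{equation}
and $\rho(Y,t)=\sum_{v\in Y}\rho_v(t)$. In stage $0$ only, we replace $e_j/t$ by $\min(M,e_j/t)$, where $M=1+\sum_aw_a$. At $t=0$ this term is $M$ if $e_j>0$, and $0$ if $e_j=0$. The weights are then continuous and nonincreasing on the whole interval of each stage. A set containing a node at which the cap $M$ is attained has positive weight. Hence, in a set of nonpositive weight, \eqref{eq:weights} holds unchanged if $t>0$, and all loads are zero if $t=0$.

A set $W\subseteq Y$ is \emph{$i$-closed in $Y$} if no arc of $G_i$ leads from $Y\setminus W$ to $W$. This relation is transitive. A set $Y$ is \emph{$(i,t)$-light} if every $i$-closed subset of $Y$ has nonpositive weight at $t$.

\begin{observation}\label{obs:light}
If $W$ is a heaviest $i$-closed subset of $Y$ at $t$, then $Y\setminus W$ is $(i,t)$-light.
\end{observation}
Indeed, if $W'$ is $i$-closed in $Y\setminus W$, then $W\cup W'$ is $i$-closed in $Y$, so it weighs no more than $W$.

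\subsection{Finding the Levels}

\begin{algorithm}[H]
\hspace*{\algorithmicindent}\textbf{Input:} a game with any number of attackers\\
\hspace*{\algorithmicindent}\textbf{Output:} the levels $y$ of a NE
\begin{algorithmic}[1]
\STATE $X=V$, and $e_j=0$ for all $j\in[n]$
\FOR{$i=n,n-1,\ldots,0$}
\STATE $Y=$ a heaviest $i$-closed subset of $X$ at $b_i$
\STATE if $\rho(Y,b_i)>0$, call \textsc{Split}$(Y,b_i,b_{i+1})$
\IF{$i\ge1$}
\STATE $Z=$ a heaviest $(i-1)$-closed subset of $X$ at $b_i$, and $\delta=\rho(Z,b_i)$
\STATE if $\delta>0$, settle $Z$ at $b_i$ and set $e_i=b_i\delta$
\ENDIF
\ENDFOR
\STATE settle $X$ at $0$
\end{algorithmic}
\caption{Finding the levels}\label{alg:levels}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE $t=$ the largest root of $\rho(Y,\cdot)$ in $[s,s']$
\STATE $W=$ a heaviest $i$-closed subset of $Y$ at $t$
\IF{$\rho(W,t)=0$}
\STATE settle $Y$ at $t$
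\ELSE
\STATE call \textsc{Split}$(W,t,s')$ and then \textsc{Split}$(Y\setminus W,s,t)$
\ENDIF
\end{algorithmic}
\caption{\textsc{Split}$(Y,s,s')$ in stage $i$}\label{alg:split}
\end{algorithm}

We call the blocks settled by \textsc{Split} \emph{balanced}. The block $Z$ of stage $i$, if it is settled, is \emph{fed by $i$}.

\begin{lemma}\label{lem:split}
Suppose that $Y\ne\emptyset$ is $i$-closed in $X$, is $(i,s')$-light, and is a heaviest $i$-closed subset of itself at $s$. Then \textsc{Split}$(Y,s,s')$ settles exactly the nodes of $Y$, at nonincreasing levels in $[s,s']$, using at most $2|Y|-1$ calls. A block settled at level $t$ is $i$-closed in the current $X$, is $(i,t)$-light, and has weight zero at $t$.
\end{lemma}

\begin{proof}
We use induction on $|Y|$. The assumptions give $\rho(Y,s)\ge0\ge\rho(Y,s')$, so the root $t$ exists. If $\rho(W,t)=0$, then $Y$ is a block as claimed. Otherwise $\rho(W,t)>0$, so $\emptyset\ne W\ne Y$. It suffices to check the assumptions for both recursive calls.

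The set $W$ is $i$-closed in $X$, and its $i$-closed subsets are $i$-closed in $Y$. So $W$ is $(i,s')$-light and is a heaviest $i$-closed subset of itself at $t$. Once $W$ is settled, $Y\setminus W$ is $i$-closed in $X$, and it is $(i,t)$-light by Observation~\ref{obs:light}. Finally, if $W'$ is $i$-closed in $Y\setminus W$, then $\rho(W\cup W',s)\le\rho(Y,s)$, that is, $\rho(W',s)\le\rho(Y\setminus W,s)$. \qed
\end{proof}

The next lemma shows that the remaining attackers can always carry a new load. This is why no level has to be revised.

\begin{lemma}\label{lem:invariant}
The set $X$ is $(i,b_{i+1})$-light at the start of stage $i$, and $(i,b_i)$-light after line~4 of that stage. Every call of \textsc{Split} satisfies the assumptions of Lemma~\ref{lem:split}. If $\delta>0$ in stage $i$, then $i\in X\setminus Z$.
\end{lemma}

\begin{proof}
At the start of stage $n$, no node has positive weight at $b_{n+1}=b_n$. Suppose that $X$ is $(i,b_{i+1})$-light at the start of stage $i$. The $i$-closed subsets of $Y$ are $i$-closed in $X$, so Lemma~\ref{lem:split} applies if the call in line~4 is made. Afterwards $X$ is $(i,b_i)$-light by Observation~\ref{obs:light}. If no call is made, this holds because $\rho(Y,b_i)=0$.

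Let $i\ge1$. We must show that $X$ is $(i-1,b_i)$-light after line~7. This is immediate if $\delta=0$. Let $\delta>0$, and let $X$ and $\rho$ refer to the state before line~7. The set $Z$ has positive weight, so it is not $i$-closed in $X$. The graphs $G_i$ and $G_{i-1}$ differ only in the arcs leaving $i$. Hence $i\in X\setminus Z$. Line~7 raises the weight of $i$ at $b_i$ by $\delta$.

Let $W$ be $(i-1)$-closed in $X\setminus Z$. If $i\notin W$, its weight is unchanged and is nonpositive by Observation~\ref{obs:light}. If $i\in W$, then $W\cup Z$ is $i$-closed in $X$. So the new weight of $W$ is
\begin{equation*}
\rho(W,b_i)+\delta=\rho(W\cup Z,b_i)\le0.
\end{equation*}
The cap introduced in stage $0$ can only lower weights, so it preserves lightness. \qed
\end{proof}

\subsection{Recovering the Strategies}

\begin{lemma}\label{lem:correct}
The vector $y$ returned by Algorithm~\ref{alg:levels} is admissible. A profile $\pi$ satisfying (i) and (ii) of Lemma~\ref{lem:levels} can be obtained from one maximum flow computation per block and one decomposition of a flow into paths.
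\end{lemma}

\begin{proof}
Blocks are settled at nonincreasing levels. Consider an arc $(u,v)$. If $u$ is settled no later than $v$, then $y_v\le y_u\le z_u$. Otherwise $u$ stays in $X$ when the block of $v$ is settled, in some stage $i$. If that block is balanced, it is $i$-closed, so $u$ is a defender with $u>i$, and $y_v\le b_{i+1}\le b_u$. If it is fed by $i$, it is $(i-1)$-closed, so $u$ is a defender with $u\ge i$, and $y_v=b_i\le b_u$. Thus $y$ is admissible.

We now build a flow on tight arcs for each block of positive level $t$.

Let $B$ be a balanced block of stage $i$. By Lemmas~\ref{lem:flow} and~\ref{lem:split}, there is a flow on the arcs of $G_i$ inside $B$ with net inflow $t\rho_v(t)$ at each $v\in B$. Such an arc $(u,v)$ has $b_u\le b_i\le t=y_u=y_v$, so it is tight.

Let $Z$ be fed by $i$, so that $t=b_i$. Form a graph on $Z\cup\{i\}$ from the arcs of $G_{i-1}$ inside $Z$ and the arcs from $i$ to $Z$. Give weight $\rho_v(t)$ to each $v\in Z$ and weight $-\delta$ to $i$. The total weight is zero. A closed set containing $i$ has weight at most $\delta-\delta=0$, by the choice of $Z$. A closed set not containing $i$ is $i$-closed in the set $X$ of line~6, so its weight is nonpositive by Lemma~\ref{lem:invariant}. After scaling by $t$, Lemma~\ref{lem:flow} gives a flow with net inflow $t\rho_v(t)$ at each $v\in Z$ and outflow $t\delta=e_i$ from $i$. The arcs inside $Z$ are tight as before. The arcs from $i$ are tight because $i$ is settled later, which gives $z_i=b_i=t$.

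Add all these flows. The load of a defender is fixed before he is settled. So a defender $j$ of positive level has net inflow $y_jh_j(y_j)+e_j$ in the flow of his own block, and sends $e_j$ to the block he feeds. Every block of level zero, including the one in line~10, is $(0,0)$-light. Its defenders therefore have no load and feed no block. In total, each defender $j$ has net inflow $y_jh_j(y_j)$ and each attacker $a$ has outflow $w_ay_a$.

Decompose the total flow into cycles and paths from attackers to defenders, and discard the cycles. If a path $p$ from $a$ carries $f_p$ units, put $\pi_a(p)=f_p/(w_ay_a)$. This defines a distribution for each attacker of positive level, and (i) holds.

For a block of level zero, Lemma~\ref{lem:flow} gives a flow $g$ on the arcs of $G_0$ inside it. In this flow each attacker $a$ sends at most $w_a$ and each defender $j$ receives at least $h_j(0)$. Let $a$ use the arc $(a,j)$ with probability $g(a,j)/w_a$, and put her remaining probability on any arc leaving her. Then (ii) holds. \qed
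\end{proof}

By Lemmas~\ref{lem:levels} and~\ref{lem:correct}, the algorithm yields a NE for all costs that satisfy Assumption~\ref{ass:cost}.

\begin{example}
Take attackers $a,a'$ of intensity $1$, arcs $(a,1)$, $(1,2)$, $(a',2)$, values $b=(1,2)$, losses $d=(1,1/3)$, and quadratic costs. Nothing is settled until line~7 of stage $1$. There $Z=\{a',2\}$ has weight $3/2-1$, so it is settled at level $1$ and $e_1=1/2$. In stage $0$, the set $\{a,1\}$ is settled at the solution $t=1/\sqrt2$ of $(1-t)+1/(2t)=1$. Thus $x=(1-1/\sqrt2,\,1/2)$, and $a$ attacks node $2$ with probability $1/\sqrt2$.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

\subsection{An Arbitrary Number of Attackers}

\begin{theorem}\label{th:many}
Consider the game of Section~\ref{sec:model} with $K$ attackers, common values, and quadratic costs. A NE can be computed with $O(N)$ maximum flow computations, on networks with $O(N)$ nodes and $O(m)$ arcs, and $O(Nm)$ other operations. The total time is $O(N^2m\log(2N^2/m))$, which is $O(N^4)$. For rational data, an exact NE whose coordinates have degree at most two over $\mathbb{Q}$ can be computed with polynomially many bit operations.
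\end{theorem}

\begin{proof}
There are $n+1$ stages, at most $2N$ calls of \textsc{Split}, and at most $N$ nonempty blocks. Each needs at most two maximum flows. Each root takes $O(N)$ time by Lemma~\ref{lem:root}. Since $m\ge N/2$, all other work, including the path decomposition, takes $O(Nm)$ time. The algorithm of Goldberg and Tarjan~\cite{goldberg} finds each maximum flow in $O(Nm\log(2N^2/m))$ time.

Now let the data be rational. If $i$ feeds $Z$, then
\begin{equation*}
e_i=\sum_{j\in Z\cap[n]}\big(b_ih_j(b_i)+e_j\big)-b_i\sum_{a\in Z\cap A}w_a .
\end{equation*}
Blocks are disjoint, so expanding this recursion gives at most one term per node. Hence the loads are rationals of polynomial length. Each number $t$ found by \textsc{Split} is therefore either the inherited endpoint $s'$, or a root of a nonzero polynomial of degree at most two with rational coefficients of polynomial length. Each flow problem has capacities in a single field $\mathbb{Q}(t)$. The algorithm of Edmonds and Karp~\cite{ek} uses polynomially many additions, subtractions, and comparisons, so it solves the problem within that field in polynomial bit complexity.

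Finally, link each block fed by a node $i$ to the block containing $i$, which is settled later. This arranges the blocks of positive level into trees, each with a single balanced block at its root. The other blocks have rational levels, and no flow passes between different trees. So the path decomposition can be done separately for each tree, in one field of degree at most two. \qed
\end{proof}

For general costs satisfying Assumption~\ref{ass:cost}, the number of maximum flows is the same, and at most $2N$ monotone scalar equations have to be solved.

\subsection{A Fixed Number of Attackers}

\begin{theorem}\label{th:fixed}
Fix $K$. For common values, quadratic costs, and defenders numbered in order of value, a NE can be computed in $O(n+m)$ time, with a constant that depends on $K$. The strategy of each attacker is returned as a tree of attack paths and a probability for each target.
\end{theorem}

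\begin{proof}
Run Algorithm~\ref{alg:tree} from each attacker $a$. This gives the least $i=r_{aj}$ for which $j$ is reachable from $a$ in $G_i$, with $r_{aj}=\infty$ if there is none. While Algorithm~\ref{alg:levels} works with the graph $G_i$, give defender $j$ the label $\tau(j)=\{a:r_{aj}\le i\}$. The defenders in $X$ with the same label form a \emph{class}. There are at most $2^K$ classes.

Suppose that we need a heaviest $i$-closed subset of $Y$, where $Y$ is $X$ or an argument of \textsc{Split}. Each earlier block was closed, when settled, in a graph containing $G_i$. So no arc of $G_i$ leaves $X$. Since $Y$ is $i$-closed in $X$, a path of $G_i$ between two nodes of $Y$ stays in $Y$. Hence an $i$-closed subset of $Y$ whose set of attackers is $S$ is contained in
\begin{equation*}
Y_S=S\cup\{j\in Y\cap[n]:\ \tau(j)\cap Y\subseteq S\}.
\end{equation*}
The set $Y_S$ is itself $i$-closed in $Y$, because an arc $(u,j)$ of $G_i$ implies $u\in\tau(j)$ if $u$ is an attacker, and $\tau(u)\subseteq\tau(j)$ otherwise. Defenders have nonnegative weights, so it suffices to compare the at most $2^K$ sets $Y_S$ with $S\subseteq Y\cap A$. With this choice, all sets handled by the algorithm are unions of classes and attackers. In particular, each stage makes $O(1)$ calls of \textsc{Split}.

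In stage $i\ge1$, until line~7, the weight of a defender $j$ is $0$ if $j\le i$ and is $1/d_j-t/(b_jd_j)+e_j/t$ if $j>i$. For each class, keep a doubly linked list of its members and the sums of their three coefficients. Every root and every heaviest closed set then takes $O(1)$ time. Each defender has his coefficients changed at most once, changes class at most $K$ times, and is settled once. The class changes are scheduled by bucket sorting the numbers $r_{aj}$. So the stages $i\ge1$ take $O(n)$ time in total. Stage $0$ needs $O(1)$ roots and closed sets, each of which is found directly in $O(n)$ time, using Lemma~\ref{lem:root} for the roots.

It remains to find $\pi$. For each attacker of positive level, compute a search tree of the nodes she reaches by tight arcs. For each attacker of level zero, take the star of her outgoing arcs. By Lemma~\ref{lem:correct}, there are distributions $(q_{aj})_j$ supported on these trees that satisfy the linear constraints in (i) and (ii). Group the defenders by the set of trees containing them and by whether their level is zero. Summing the constraints over each group gives a feasible linear system of constant size. Its unknowns are the total probabilities that each attacker assigns to each group. Solve it, and divide each positive total within its group in proportion to $y_jh_j(y_j)$, or to $h_j(0)$ in a group of level zero. Then (i) and (ii) hold for every defender. \qed
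\end{proof}

The linear bound cannot be improved, even in the setting of~\cite{kd}.

\begin{proposition}
Let $n\ge4$ and $n\le m\le n+\binom{n-2}{2}$. A deterministic algorithm that computes a NE of the single attacker game with quadratic costs, given an unordered list of $m$ undirected edges, needs $\Omega(n+m)$ steps in the worst case.
\end{proposition}

\begin{proof}
Let $b_j=j$ and $d_j=1$. Join $0$ to $1,\ldots,n-1$, join $n-1$ to $n$, and add $m-n$ edges among $1,\ldots,n-2$. By Observation~\ref{obs:br}, at most one defender has $x_j=1$ in a NE. So the attacker has a positive payoff and Theorem~\ref{th:formula} applies. Since $F(n-1)=1/n$, we have $U^*<n-1=\ell_n$ and $x_n=1/n$. Now replace any one added edge $\{i,i'\}$ by $\{i,n\}$. Still $U^*<n-1$, but $\ell_n=i$, so $x_n>1/n$. The algorithm must therefore read all $m-n$ added edges. It must also write $n$ numbers. \qed
\end{proof}

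\subsection{Attackers with Different Values}

Suppose now that each attacker has her own positive value for each target. A NE still exists, since the strategy sets are compact and convex and the payoffs are continuous and concave in a player's own strategy.

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete~\cite[Theorem~2.1]{dfhm}. An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node and obeys the following rules.
\begin{itemize}
\item A NOR gate has inputs $u,u'$ and output $v$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has input $u$ and outputs $v,v'$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}\label{th:hard}
Consider directed networks, quadratic costs, and three attackers of intensity $1$ who have their own values. It is PPAD-hard to find a vector within distance $1/(200n)$, in the maximum norm, of the vector $x$ of some NE.
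\end{theorem}

\begin{proof}
\emph{Construction.} We introduce variables, each with a colour in $\{1,2,3\}$ and a list $L$ of variables of other colours. The nodes of the circuit are the variables of colour $1$. Each gate gets two new variables $g,g'$.
\begin{itemize}
\item For a NOR gate, $g$ has colour $2$ and $g'$ has colour $3$. The lists are $L(g)=(u,u,u',u')$, $L(g')=(g,g)$, and $L(v)=(g',g')$.
\item For a PURIFY gate, both have colour $2$. The lists are $L(g)=(u,u)$, $L(g')=(u,u,u,u,u)$, $L(v)=(g,g)$, and $L(v')=(g',g')$.
\end{itemize}
For each entry of each list create a defender, called a \emph{copy} of the listed variable. Create one further copy of every variable. Copies have loss $1$ and inherit the colours of their variables. Let $R$ be the number of copies, $\eta=1/(2R)$, and $\lambda=1+\eta$.

For a variable $v$ of colour $k$, join the copies created for $L(v)$ into a directed path, the \emph{chain} of $v$. Add an arc from attacker $a_k$ to its first node, and arcs from its last node to all copies of $v$. Also give $a_k$ an arc to a private leaf with loss $\eta/200$. She values this leaf at $1$, the copies of colour $k$ at $\lambda$, and all other defenders at $1/2$.

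\emph{Payoffs of the attackers.} Fix a NE and let $U_k$ be the payoff of $a_k$. Her leaf invests at most $\eta/200$, so $U_k\ge1-\eta/200>1/2$. Hence she attacks only her leaf and copies of colour $k$. A defender with $x_j>0$ is attacked at a positive payoff, so all $x_j<1$.

Suppose that $U_k>1$. Then every path she uses ends at a copy of colour $k$ and succeeds with probability above $1/\lambda$. Each such target has $T_j=x_j<1-1/\lambda<\eta$, while their threats sum to more than $1/\lambda>1/2=R\eta$. This is impossible, so $U_k\le1$. Since $\ln\lambda\ge3\eta/4$, it follows that
\begin{equation*}
\gamma_k:=\log_\lambda(\lambda/U_k)\in[1,\,1.01].
\end{equation*}

\emph{Investments of the defenders.} Give defender $j$ the length $\xi_j=-\log_\lambda(1-x_j)\ge0$. Let $j$ be a copy of a variable $v$ of colour $k$. Every path from $a_k$ to $j$ has length at least $\gamma_k$, counting $j$ itself. If $\xi_j>0$, then $a_k$ attacks $j$, so some path has length exactly $\gamma_k$. Thus $\xi_j=(\gamma_k-D_j)^+$, where $D_j$ is the least length of the interior of a path from $a_k$ to $j$.

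Any such path first runs through the whole chain of some variable of colour $k$ and then enters a copy of that variable. If this copy is $j$, the chain is that of $v$. Otherwise the interior already has length at least $\gamma_k$. Hence all copies of $v$ have the same length $\xi_v$, and
\begin{equation}\label{eq:gate}
\xi_v=\Big(\gamma_k-\sum_{u\in L(v)}\xi_u\Big)^+,
\end{equation}
where the sum counts repetitions.

\emph{Decoding.} We are given each $x_j$ with error at most $1/(200n)<\eta/100$. By~\eqref{eq:gate}, $1-x_j\ge\lambda^{-1.01}>0.66$. The resulting error in $\xi_j$ is at most $(\eta/100)/(0.65\ln\lambda)<0.03$. So in polynomial time we obtain a rational estimate of each $\xi_v$ with error at most $0.04$. Assign $0$ to a circuit node if its estimate is at most $0.04$, assign $1$ if it is at least $0.96$, and assign $\bot$ otherwise. A node assigned $0$ has $\xi\le0.08$, and a node assigned $1$ has $\xi\ge0.92$. Conversely, $\xi=0$ yields $0$ and $\xi\ge1$ yields $1$.

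We check the gates using~\eqref{eq:gate}. If both inputs of a NOR gate are assigned $0$, then $\xi_g\ge0.68$, $\xi_{g'}=0$, and $\xi_v\ge1$. If some input is assigned $1$, then $\xi_g=0$, $\xi_{g'}\ge1$, and $\xi_v=0$. For a PURIFY gate,
\begin{align*}
\xi_u\le0.245&\implies\xi_v=0, & \xi_u\ge0.505&\implies\xi_v\ge1,\\
\xi_u\le0.098&\implies\xi_{v'}=0, & \xi_u\ge0.202&\implies\xi_{v'}\ge1.
\end{align*}
So an input in $\{0,1\}$ is copied to both outputs. Since $0.202<0.245$, at least one output is always in $\{0,1\}$. The assignment solves the instance. \qed
\end{proof}

\section{Conclusions}

For quadratic costs and defenders listed in order of value, a NE of the attack and defense game can be found in time linear in the size of the network. This remains true for any fixed number of attackers with common values, and the time is polynomial for any number of them.

The algorithms rest on the fact that attackers with common values can be described by one vector of levels. Theorem~\ref{th:hard} shows that, unless PPAD has polynomial time algorithms, this condition cannot be dropped for three attackers on directed networks. We leave open the complexity for two attackers with different values, and for three such attackers on undirected networks.

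\end{document}
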